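# Random batches in reduced basis methods: Lower bounds for the number of greedy iterations in two-material problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel batch greedy algorithm of Reich, Urban and Vorloeper computes $b$ snapshots per iteration and keeps those that pass a bulk criterion with parameter $\lambda$. In its random variant, a batch consists of the maximizer of the error estimator and $b-1$ random parameters. Their analysis guarantees one new basis function per iteration.

We show that this guarantee is asymptotically sharp for *every* thermal block problem with two materials whose solutions span an infinite-dimensional space. For uniform sampling and fixed $\lambda>0$, a basis of size $N$ requires $(1-o(1))N$ iterations with high probability, even if $b=N^\beta$ with $\beta<1$. The exponent is optimal: for $\beta>1$ and small fixed $\lambda$, $o(N)$ iterations suffice. If $b$ is fixed and $\lambda$ decays subexponentially, the asymptotic effective batch size is still at most $Cb^{1/4}$. The main tool is a deterministic rigidity estimate for sequences of Leja type.

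## 1. Introduction

The offline phase of the reduced basis method is usually driven by the weak greedy algorithm. Its error inherits algebraic and exponential decay from the Kolmogorov widths [4, 8] and is also controlled by entropy numbers [10]. However, a basis of size $N$ costs $N$ detailed solves, one after another.

Reich, Urban and Vorloeper [12] proposed computing $b$ snapshots at once. In their bulk version, a snapshot is kept if its estimated error is at least $\lambda$ times the current maximum. Only one element of the batch has to maximize the estimator, and the others may be drawn at random [12, §3.4]. Their error bounds are stated in terms of the dimension $N$, whereas the gain from parallelism depends on the number $L_N$ of iterations needed to reach it. For $\lambda>0$, they prove only $L_N\le N$ [12, Remark 2.1(a)]. Their experiments show a considerable gain, so one may hope to prove that the *effective batch size* $N/L_N$ exceeds one, at least for simple problems.

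We show that this fails asymptotically for random batches on the simplest thermal block problems. Consider two materials with arbitrary geometry and source, assume that the solutions span an infinite-dimensional space, and sample uniformly. For fixed $b$ and $\lambda>0$, we prove $N/L_N\to1$ almost surely. If $b=\lceil N^\beta\rceil$ and $\lambda>0$ is fixed and sufficiently small, then, in probability,
$$
\frac{L_N}{N}\longrightarrow\begin{cases}1,&\beta<1,\\ 0,&\beta>1.\end{cases}
$$
Thus random batches begin to help only when a single batch is about as large as the whole basis. An adaptive choice of $\lambda$, as suggested in [12, Remark 4.1], does not restore a speed-up proportional to $b$: as long as $\lambda$ decays subexponentially, $\limsup N/L_N\le Cb^{1/4}$.

The closest earlier results give *sufficient* numbers of random candidates, for greedy training sets [7], for polynomial meshes [15] and for Leja points [11]. We know of no earlier lower bound of the present kind. Our starting point is the description of the residual by a scalar rational function, which is known from adaptive rational Krylov methods [9]. We then show that the set where this function is nearly maximal can rarely branch near the selected points. Accumulating a local obstruction over many scales is an idea from discrepancy theory [13]. For nested polynomials, irregularity in the sense of large maxima was proved by Beck [2], but such a bound does not control the set of near-maximizers.

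Section 2 introduces the problem class and the algorithm. Section 3 contains the lower bounds, the complementary upper bounds and a discussion of their scope. Appendix A applies the argument to the random Leja points of [11].

## 2. Batch greedy algorithms for two materials

### 2.1. The model problem

Let $X$ be a real Hilbert space and $g\in X$. Let $a_1,a_2$ be symmetric positive semidefinite bilinear forms with $a_1+a_2=\langle\cdot,\cdot\rangle$. For $\mu\in\mathcal P:=[\mu_-,\mu_+]^2$, $0<\mu_-<\mu_+$, define $u(\mu)\in X$ by
$$
\mu_1a_1(u(\mu),v)+\mu_2a_2(u(\mu),v)=\langle g,v\rangle\qquad\text{for all }v\in X.
$$
For a thermal block $\Omega=\Omega_1\cup\Omega_2$, we have $a_i(u,v)=(\nabla u,\nabla v)_{L_2(\Omega_i)}$, and $X$ is $H_0^1(\Omega)$ or a finite element subspace.

Define the self-adjoint operator $T$ by $\langle Tu,v\rangle=a_1(u,v)-a_2(u,v)$, so that $\|T\|\le1$. With
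$$
s:=\frac{\mu_1+\mu_2}{2},\qquad t:=\frac{\mu_2-\mu_1}{\mu_1+\mu_2}\in[-q,q],\qquad q:=\frac{\mu_+-\mu_-}{\mu_++\mu_-}<1,
$$
we have $u(\mu)=s^{-1}(I-tT)^{-1}g$. We also use the angular variable $x=x(\mu)\in[0,1]$ given by $t=q\cos\pi x$.

**Example 2.1.** Cut $\Omega=(0,1)^2$ along $y_1=1/3$ and take the source term $1$. The piecewise harmonic function $h_k\in H_0^1(\Omega)$ with trace $\sin k\pi y_2$ on the interface is an eigenfunction of $T$ with eigenvalue $\theta_k=\sinh(k\pi/3)/\sinh(k\pi)$. Hence $\langle u(\mu),h_k\rangle=s^{-1}(1-t\theta_k)^{-1}\int_\Omega h_k$. The integral is nonzero for odd $k$, so the solutions span an infinite-dimensional space. ⋄

### 2.2. The algorithm with random batches

Let $\Xi\subseteq\mathcal P$ be a compact training set, $\mathcal F:=u(\Xi)$ and $Y:=x(\Xi)$. The accepted parameters are denoted by $\mu^{(0)},\mu^{(1)},\dots$, with coordinates $t_n$ and $x_n$. Let $V_n$ be the span of the first $n$ snapshots and $P_n$ the orthogonal projector onto $V_n$. The Galerkin solution $u_n(\mu)\in V_n$ has the residual
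$$
\operatorname{res}_n(\mu):=g-s(I-tT)u_n(\mu).
$$
Coercivity and the optimality of $u_n$ in the energy norm give
$$
\mu_-\operatorname{dist}(u(\mu),V_n)\le\|\operatorname{res}_n(\mu)\|\le\mu_+\operatorname{dist}(u(\mu),V_n).\tag{2.1}
$$
As in [12], the estimator $r_n$ is assumed to be uniformly equivalent to the error. By (2.1), this means that for some $c_1,c_2>0$,
$$
c_1r_n(\mu)\le\|\operatorname{res}_n(\mu)\|\le c_2r_n(\mu),\qquad\kappa:=c_1/c_2.\tag{2.2}
$$
For the residual norm itself, $\kappa=1$. We assume that $r_n$ is continuous in $\mu$. Both $r_n$ and its chosen maximizer are measurable functions of $\mu^{(0)},\dots,\mu^{(n-1)}$.

> **Algorithm 1** (Batch greedy with bulk criterion and random batches).
> *Input:* batch size $b$, bulk parameters $\lambda_n\in(0,1]$, probability measure $\rho$ on $\Xi$.
> Set $n=0$. For $\ell=1,2,\dots$, as long as $\max_\Xi r_n>0$:
> 1. Let $\xi_{\ell,0}$ maximize $r_n$ on $\Xi$, and draw $\xi_{\ell,1},\dots,\xi_{\ell,b-1}$ independently from $\rho$. Compute the $b$ snapshots in parallel.
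> 2. Accept $\xi_{\ell,0}$, that is, set $\mu^{(n)}:=\xi_{\ell,0}$ and increase $n$ by one.
> 3. While $\max_kr_n(\xi_{\ell,k})\ge\lambda_n\max_\Xi r_n>0$, accept a batch element with the largest value of $r_n$.

For $\lambda_n\equiv\lambda$, this is [12, Algorithm 3] with the selection of [12, §3.4]. We allow $\lambda_n$ to depend on the history of the run. For $N\le\dim\operatorname{span}\mathcal F$, let $L_N$ be the number of iterations needed to reach dimension $N$. Exactly $N-L_N$ of the first $N$ accepted parameters are random samples.

The main lower bound needs only one assumption on $\rho$:
$$
\rho\{\mu:x(\mu)\in A\}\le D/N\qquad\text{for all intervals }A\text{ with }|A|\le1/N.\tag{2.3}
$$
We speak of the *continuous case* if $\Xi=\mathcal P$, $\rho$ is uniform and $\dim\operatorname{span}\mathcal F=\infty$.

**Remark 2.2.** (a) In the continuous case, $t$ has the density
$$
\frac1{(\mu_+-\mu_-)^2}\left[\frac{\mu_+^2}{(1+|t|)^2}-\frac{\mu_-^2}{(1-|t|)^2}\right],\qquad|t|\le q.
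$$
It is Lipschitz continuous, positive for $|t|<q$ and zero at $\pm q$. Hence (2.3) holds for all $N$ with $D=D(q)$. Moreover, the density of $x$ has a positive lower bound on compact subsets of $(0,1)$, and $\rho\{x<\delta\}\le C(q)\delta^4$.

(b) Since $\partial t/\partial\mu_2$ has a positive lower bound, (2.3) also holds with $D=D(q)$ for uniform sampling from an equidistant tensor grid with at least $N$ points per direction. ⋄

### 2.3. The residual

Let $T_n:=P_nT|_{V_n}$ and
$$
R_n(t):=\frac{\prod_{i<n}(t-t_i)}{\det(I-tT_n)},\qquad\phi_n(x):=|R_n(q\cos\pi x)|,\qquad B:=\frac{35}{(1-q)^2}.
$$
The next lemma collects what we need about the residual. Formula (2.4) is known [9], and (P3) is a Bernstein inequality for rational functions, cf. [5, Ch. 7]. We include the short proofs.

**Lemma 2.3.** *Let $n<\dim\operatorname{span}\mathcal F$ and $\lambda_n\ge\lambda>0$. There is a vector $e_n\ne0$ with*
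$$
\operatorname{res}_n(\mu)=R_n(t)\,e_n\qquad\text{for all }\mu\in\mathcal P.\tag{2.4}
$$
*Moreover, with $\tilde\lambda:=\lambda\kappa$:*

**(P1)** *$\phi_{n+1}=\phi_n\psi_n$, where $\psi_n$ is positive and smooth on $[0,1]\setminus\{x_n\}$ and satisfies $(\log\psi_n)''(x)\le B-(x-x_n)^{-2}$ there;*

**(P2)** *$x_n\in Y$ and $\phi_n(x_n)\ge\tilde\lambda\sup_Y\phi_n>0$;*

**(P3)** *$\phi_n$ is Lipschitz continuous with constant $Bn\max_{[0,1]}\phi_n$.*

*Proof.* We have $su_n=(I-tT_n)^{-1}P_ng$. By Cramer's rule, $\det(I-tT_n)\operatorname{res}_n$ is an $X$-valued polynomial in $t$ of degree at most $n$. It vanishes at $t_0,\dots,t_{n-1}$, which are distinct because the accepted snapshots are linearly independent. It does not vanish on all of $t(\Xi)$. This gives (2.4), and (P2) follows from (2.2) and the acceptance rule.

Next, we have
$$
\psi_n(x)=|t-t_n|\,S_n(t),\qquad S_n(t):=\frac{\det(I-tT_n)}{\det(I-tT_{n+1})}.\tag{2.5}
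$$
Extend an orthonormal basis of $V_n$ to one of $V_{n+1}$. By Cramer's rule, $S_n(t)$ is the last diagonal entry of $(I-tT_{n+1})^{-1}$. It is therefore a convex combination of functions $(1-t\theta)^{-1}$ with $|\theta|\le1$. On $[-q,q]$ this yields
$$
\frac1{1+q}\le S_n\le\frac1{1-q},\qquad|S_n'|\le\frac{S_n}{1-q},\qquad|S_n''|\le\frac{2S_n}{(1-q)^2}.\tag{2.6}
$$
Thus the second derivative of $\log S_n(q\cos\pi x)$ is at most $3\pi^2(1-q)^{-2}\le B$. Writing the difference of cosines as a product of sines, we also get
$$
\frac{d^2}{dx^2}\log|\cos\pi x-\cos\pi x_n|=-\frac{\pi^2}{4}\sum_\pm\frac1{\sin^2(\pi(x\pm x_n)/2)}\le-\frac1{(x-x_n)^2}.\tag{2.7}
$$
This proves (P1).

For $|\theta|\le1$, let $\alpha=\alpha(\theta)\in[-q,q]$ solve $2\alpha/(1+\alpha^2)=q\theta$. Then
$$
1-\theta q\cos z=\frac{(1-\alpha\zeta)(1-\alpha/\zeta)}{1+\alpha^2},\qquad\zeta=e^{iz}.\tag{2.8}
$$
Let $n\ge1$, let $\alpha_1,\dots,\alpha_n$ correspond to the eigenvalues of $T_n$, and put $F(z):=R_n(q\cos z)$. As a function of $\zeta$, the product $F\prod_j\frac{\zeta-\alpha_j}{1-\alpha_j\zeta}$ is holomorphic on the closed unit disc and has modulus $|F|$ on its boundary. For $0\le\operatorname{Im}z\le h:=(1-q)^2/(4n)$,
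$$
\left|\frac{1-\alpha_j\zeta}{\zeta-\alpha_j}\right|^2=1+\frac{(1-\alpha_j^2)(1-|\zeta|^2)}{|\zeta-\alpha_j|^2}\le1+\frac{8h}{(1-q)^2}=1+\frac2n.
$$
By the maximum principle and since $F$ is even, $|F|\le e\max\phi_n$ for $|\operatorname{Im}z|\le h$. Cauchy's estimate and $4\pi e<35$ give (P3). ∎

## 3. Analysis of the number of iterations

### 3.1. Rigidity of weak greedy sequences

In this subsection, $Y\subseteq[0,1]$ is arbitrary, and $\phi_0,\dots,\phi_N$ are any bounded nonnegative functions satisfying (P1) and (P2) for $n<N$, with $B\ge1$ and $\tilde\lambda\in(0,1]$. We will show that $\phi_n$ predicts $x_n$ to accuracy $1/N$, up to about $N^\varepsilon$ possibilities on average.

Fix an integer $p\ge3$ and set
$$
K:=2^p,\qquad M:=K^p,\qquad\eta:=\frac1{8M^2}.
$$
The *cells* of level $j$ are the intervals $[iK^{-j},(i+1)K^{-j})\subseteq[0,1]$, with the last one closed. Each cell has $K$ children. Put $m_n(Q):=\sup_{Q\cap Y}\phi_n$, where $\sup\emptyset:=0$.

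A child $Q'$ of $Q$ is *high* at step $n$ if $m_n(Q')>e^{-\eta}m_n(Q)$. It is *interior* if it is high and has at least two high siblings on each side. At most four high children of a cell fail to be interior.

The key observation is that a new point nearby destroys a near tie, and points outside the cell cannot restore it in a short time.

**Lemma 3.1.** *Let $\hat Q\supseteq Q\supset Q'$ be cells, where $Q'$ is a child of $Q$ and $|Q'|\ge|\hat Q|/M$. Let $n<n'<N$ with $n'-n\le(2B|\hat Q|^2)^{-1}$. If $x_n\in\hat Q$ and $Q'$ is interior at both steps $n$ and $n'$, then one of $x_n,\dots,x_{n'-1}$ lies in $Q$.*

*Proof.* Suppose not. Then $H:=\sum_{i=n}^{n'-1}\log\psi_i$ is smooth on $Q$, and $\phi_{n'}=e^H\phi_n$ there. By (P1) and $x_n\in\hat Q$,
$$
H''\le B(n'-n)-|\hat Q|^{-2}\le-\tfrac12|\hat Q|^{-2}\qquad\text{on }Q.\tag{3.1}
$$
Put $c:=\log(m_{n'}(Q)/m_n(Q))$. Since $Q'$ is high at step $n$, there is $y\in Q'\cap Y$ with $\phi_n(y)>e^{-\eta}m_n(Q)$. Hence $H(y)<c+\eta$.

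The leftmost and rightmost high children at step $n'$ contain points $y_-,y_+\in Y$ with $\phi_{n'}(y_\pm)>e^{-\eta}m_{n'}(Q)$. Hence $H(y_\pm)>c-\eta$. As $Q'$ is interior at step $n'$, both $y-y_-$ and $y_+-y$ are at least $|Q'|$. Now (3.1) gives
$$
H(y)\ge\min_\pm H(y_\pm)+\frac{(y-y_-)(y_+-y)}{4|\hat Q|^2}>c-\eta+\frac1{4M^2}=c+\eta,
$$
which is a contradiction. ∎

A cell of level $j$ has $M$ descendants of level $j+p$. We call such a descendant a *survivor* at step $n$ if it is reached through $p$ consecutive high children. Let $\tau_{n,j}$ be the number of survivors of the level-$j$ cell containing $x_n$. Every cell with $m_n>0$ has a high child, so $1\le\tau_{n,j}\le M=K^p$. On average, the exponent $p$ can be replaced by $4$.

**Lemma 3.2.** *If $h:=K^{-j}$ satisfies $M/N\le h\le(2BM)^{-1}$, then*
$$
\frac1N\sum_{n<N}\tau_{n,j}\le K^4.
$$

*Proof.* For $1\le i\le p$, let $I_{n,i}$ be the number of cells of level $j+i$ that are interior at step $n$ and lie in the level-$j$ cell containing $x_n$. Let $v_i$ be the number of cells reached from that cell through $i$ high children. Then $v_0=1$ and $v_i\le4v_{i-1}+I_{n,i}$, so
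$$
\tau_{n,j}=v_p\le4^p\Big(1+\sum_{i=1}^pI_{n,i}\Big).\tag{3.2}
$$

Fix a cell $Q'$ of level $j+i$, with parent $Q$ and level-$j$ ancestor $\hat Q$. List the steps $n<N$ at which $x_n\in\hat Q$ and $Q'$ is interior. By Lemma 3.1, consecutive entries $n<n'$ either differ by more than $(2Bh^2)^{-1}$, or one of $x_n,\dots,x_{n'-1}$ lies in $Q$. The list therefore has at most
$$
1+2Bh^2N+\#\{n<N:x_n\in Q\}
$$
entries. There are at most $M/h$ cells $Q'$, and every parent occurs $K$ times. Summing over $Q'$ gives
$$
\sum_{n<N}I_{n,i}\le\frac Mh+2BMhN+KN\le(K+2)N.
$$
We insert this into (3.2) and use $4^p=K^2$ and $1+p(K+2)\le K^2$. ∎

**Theorem 3.3.** *For every $\varepsilon>0$ there is $C_\varepsilon\ge1$ with the following property. For every $N$, there are a partition of $[0,1]$ into intervals of length at most $1/N$ and a rule that assigns to $(\phi_n,Y)$ a probability distribution $w_n$ on these intervals, such that every sequence satisfying (P1) and (P2) obeys*
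$$
\prod_{n<N}w_n(x_n)\ge G^{-N},\qquad G:=C_\varepsilon B\,\tilde\lambda^{-C_\varepsilon}N^\varepsilon.\tag{3.3}
$$
*Here $w_n(x)$ is the mass of the interval containing $x$.*

*Proof.* Choose $p\ge\max\{3,5/\varepsilon\}$ and the least $J\ge0$ with $M^J\ge N$. The partition consists of the cells of level $pJ$.

We define $w_n$ by a random descent from $[0,1]$ in stages $i=0,\dots,J-1$. Stage $i$ leads from level $pi$ to level $p(i+1)$. With probability $1/2$, we choose uniformly among all $M$ descendants of the current cell. Otherwise, we choose uniformly among its survivors at step $n$, or among all descendants if there is no survivor.

Consider the path of cells containing $x_n$. Each stage on this path has probability at least $1/(2M)$. If all $p$ cells entered in stage $i$ are high, the probability is at least $1/(2\tau_{n,pi})$. Along the path, $m_n$ decreases from $\sup_Y\phi_n$ to a value no smaller than $\phi_n(x_n)$. Each cell that is not high reduces it by a factor of at least $e^\eta$. By (P2), there are at most $\eta^{-1}\log(1/\tilde\lambda)$ such cells. Consequently,
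$$
\log\frac1{w_n(x_n)}\le\sum_{i<J}\log(2\tau_{n,pi})+\frac{\log M}{\eta}\log\frac1{\tilde\lambda}.\tag{3.4}
$$

We average over $n$. The hypothesis of Lemma 3.2 with $h=M^{-i}$ can fail only if $M^i<2BM$ or $i=J-1$. This concerns at most $3+\log_M(2B)$ stages, for which we use $\tau_{n,pi}\le M$. For the other stages, Lemma 3.2 and the concavity of the logarithm bound the mean of $\log\tau_{n,pi}$ by $4\log K$. We obtain
$$
\Big(\prod_{n<N}w_n(x_n)\Big)^{-1/N}\le(2K^4)^J\cdot2BM^3\cdot\tilde\lambda^{-8M^2\log M}.
$$
Finally, $(2K^4)^J\le M^{5J/p}\le(MN)^{5/p}\le K^5N^\varepsilon$. ∎

### 3.2. The lower bound

A random sample is unlikely to agree with a prediction made without knowing it. This turns Theorem 3.3 into our main result.

**Theorem 3.4.** *Let $N\le\dim\operatorname{span}\mathcal F$, assume (2.3), and let $\lambda_n\ge\lambda>0$ for $n<N$. For all $\varepsilon>0$ and $\delta\in(0,1)$, Algorithm 1 satisfies*
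$$
\mathbb P\big(L_N\le(1-\delta)N\big)\le\left[\,2C_\varepsilon B\,(\lambda\kappa)^{-C_\varepsilon}N^\varepsilon\Big(\frac{Db}{N}\Big)^{\delta}\,\right]^N.
$$

*Proof.* We may assume $Db\le N$, since otherwise the right-hand side exceeds one.

The *record* of a run states, for each $n<N$, whether $\mu^{(n)}$ is the maximizer opening a new iteration or, if not, which of the $b-1$ samples of the current iteration it is. A record determines the iteration number of each entry, and no sample occurs twice. There are at most $\binom Nkb^k$ records with exactly $k$ samples.

Fix such a record $\omega$. From the independent variables $\xi_{\ell,j}$, $j\ge1$, we build an auxiliary sequence by following $\omega$ and ignoring the bulk criterion. At each step we take the current maximizer or the prescribed sample, as $\omega$ dictates. Let $Z_\omega$ be the product of $w_n(x_n)$ over the $k$ sample positions of this sequence. If the snapshots become linearly dependent, we stop and set $Z_\omega:=0$.

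At a sample position $n$, the distribution $w_n$ depends only on the preceding entries of the auxiliary sequence, and the new sample is independent of them. By (2.3), the conditional expectation of $w_n(x_n)$ is at most $D/N$. Hence $\mathbb EZ_\omega\le(D/N)^k$.

If the actual run has record $\omega$, it coincides with the auxiliary sequence. Lemma 2.3, Theorem 3.3 and $w_n\le1$ then give $Z_\omega\ge G^{-N}$. By Markov's inequality,
$$
\mathbb P(\text{the run has record }\omega)\le G^N(D/N)^k.\tag{3.5}
$$
Since $k=N-L_N$, summation yields
$$
\mathbb P\big(L_N\le(1-\delta)N\big)\le G^N\sum_{k\ge\delta N}\binom Nk\Big(\frac{Db}N\Big)^k\le\Big[2G\Big(\frac{Db}N\Big)^\delta\Big]^N.\qquad∎
$$

The bound does not depend on the geometry, the source or the discretization.

**Corollary 3.5.** *Consider the continuous case with $\lambda_n\equiv\lambda$.*

*(i) If $b$ and $\lambda>0$ are fixed, then $L_N/N\to1$ almost surely.*

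*(ii) If $b\le N^\beta$ with $\beta<1$ and $\lambda=N^{-o(1)}$, then $L_N/N\to1$ in probability.*

*Proof.* For (ii), take $\varepsilon=\delta(1-\beta)/2$. The bracket in Theorem 3.4 is then at most $N^{-\varepsilon+o(1)}$. The resulting probabilities are summable in $N$, so (i) follows from the Borel–Cantelli lemma. ∎

**Remark 3.6.** (a) In case (i), the dimension after $\ell$ iterations is $\ell+o(\ell)$. The error is therefore at least the Kolmogorov width $d_{\ell+o(\ell)}(\mathcal F)$, although $b\ell$ snapshots have been computed.

(b) Suppose that all $b$ elements are drawn at random and each must pass the bulk criterion, so that an iteration may accept nothing. At most $\binom{L+N-1}{N}b^N$ records reach dimension $N$ within $L$ iterations. By (3.5),
$$
\mathbb P(L_N\le L)\le\big[eGDb(L+N)/N^2\big]^N.
$$
Under the assumptions of Corollary 3.5(ii), this version computes at least $N^{2-o(1)}$ snapshots with high probability. ⋄

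### 3.3. Large batches

The range $\beta<1$ in Corollary 3.5 cannot be extended to any $\beta>1$.

**Theorem 3.7.** *Consider the continuous case with fixed $\lambda_n\equiv\lambda\in(0,\kappa^2/2]$. If $b/(N\log N)\to\infty$, then $L_N/N\to0$ in probability.*

*Proof.* Fix $\delta\in(0,1/4)$ and split $[\delta,1-\delta]$ into $\lceil2BN/\kappa\rceil$ equal intervals. By Remark 2.2(a), a sample hits any given one with probability at least $c/N$, where $c=c(\delta,q,\kappa)>0$. Except on an event of probability at most
$$
N\lceil2BN/\kappa\rceil e^{-c(b-1)/N}\longrightarrow0,
$$
each of the first $N$ batches hits every interval. Assume that this is the case.

Suppose that an iteration ends at dimension $n<N$ and that the next maximizer has $x_n\in[\delta,1-\delta]$. By (2.2) and (2.4), $\phi_n(x_n)\ge\kappa\max\phi_n$. By (P3), a sample of the finished batch in the same interval has $\phi_n\ge\frac\kappa2\max\phi_n$, and hence $r_n\ge\frac{\kappa^2}2\max r_n$. Then the iteration could not have ended. So each of the first $L_N$ iterations, except possibly the first, starts with a point outside $[\delta,1-\delta]$.

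For $i<n<N$ we have $\phi_n(x_i)=0$, so (P2) and (P3) give $|x_n-x_i|\ge\lambda\kappa/(BN)$. Counting the points in the two end intervals, we find
$$
L_N\le3+\frac{2\delta BN}{\lambda\kappa}.
$$
Since $\delta$ was arbitrary, the claim follows. ∎

### 3.4. Decreasing bulk parameters

One may try to escape Corollary 3.5 by letting $\lambda_n$ tend to zero more quickly. A second obstruction then remains: the basis needs more parameters of extreme contrast than uniform sampling supplies. The proof combines the near-maximality of greedy volumes, cf. [6], with the classical argument for weighted Fekete points [14, Ch. III].

**Theorem 3.8.** *Consider the continuous case with fixed $b$, and suppose that $\lambda_n^{1/n}\to1$ almost surely. Then, almost surely,*
$$
\limsup_{N\to\infty}\frac N{L_N}\le C(q)\,b^{1/4}.
$$

*Proof.* Put $v(t):=(I-tT)^{-1}g$ and $\sigma_n:=\max_{|t|\le q}\operatorname{dist}(v(t),V_n)$. For $\mathbf t'\in[-q,q]^N$, let $\operatorname{Vol}(\mathbf t')$ be the volume of the parallelepiped spanned by the vectors $v(t_i')$. Write $\mathbf t=(t_0,\dots,t_{N-1})$.

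*Step 1: The volume is nearly maximal.* Let $U:\mathbb R^N\to X$ have the columns $v(t_i')$. Its $(n+1)$-st singular value is at most $\|(I-P_n)U\|\le\sqrt N\sigma_n$. By (2.1), (2.2) and the acceptance rule, $\operatorname{dist}(v(t_n),V_n)\ge c\lambda_n\sigma_n$ with $c>0$ independent of $n$. Thus, uniformly in $\mathbf t'$,
$$
\operatorname{Vol}(\mathbf t')\le N^{N/2}\prod_{n<N}\sigma_n\le e^{o(N^2)}\operatorname{Vol}(\mathbf t).\tag{3.6}
$$

Let $\Sigma$ be the spectral measure of $T$ with respect to $g$, and let $\Delta$ denote the Vandermonde product. The determinant identities of Andréief and Cauchy give
$$
\operatorname{Vol}(\mathbf t)^2=\frac{\Delta(\mathbf t)^2}{N!}\int\frac{\Delta(\boldsymbol\theta)^2}{\prod_{i,j}(1-t_i\theta_j)^2}\,d\Sigma^N(\boldsymbol\theta),
$$
and likewise for $\mathbf t'$. After normalization, the integrand for $\mathbf t$ defines a symmetric probability measure on $[-1,1]^N$. Let $\Theta_N$ be its one-dimensional marginal and put $W_N(t):=-\int\log(1-t\theta)\,d\Theta_N(\theta)$. Jensen's inequality for this measure, applied to $\operatorname{Vol}(\mathbf t')^2/\operatorname{Vol}(\mathbf t)^2$, and (3.6) yield
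$$
\log|\Delta(\mathbf t)|+N\sum_iW_N(t_i)\ge\log|\Delta(\mathbf t')|+N\sum_iW_N(t_i')-o(N^2).\tag{3.7}
$$

*Step 2: Limit distributions.* Let $\nu$ be a weak limit of $\frac1N\sum_{n<N}\delta_{t_n}$ along a subsequence. Passing to a further subsequence, we may assume $\Theta_N\to\Theta$ weakly and hence $W_N\to W$ uniformly on $[-q,q]$. With $\alpha(\theta)$ as in (2.8), let $\nu^*$ be the probability measure whose density in the variable $x$ is
$$
\int\frac{1-\alpha(\theta)^2}{1-2\alpha(\theta)\cos\pi x+\alpha(\theta)^2}\,d\Theta(\theta)\ \ge\ \frac{1-q}{1+q}.\tag{3.8}
$$
The integrand equals $1+2\sum_{k\ge1}\alpha^k\cos k\pi x$. Together with (2.8) and the expansion
$$
\log|2\cos z-2\cos z'|=-2\sum_{k\ge1}\frac{\cos kz\,\cos kz'}k,
$$
this shows that $\int\log|t-t'|\,d\nu^*(t')+W(t)$ is constant on $[-q,q]$.

Let $\mathcal E(\nu):=\iint\log|t-t'|\,d\nu\,d\nu+2\int W\,d\nu$. We multiply (3.7) by $2/N^2$ and average over independent $t_i'\sim\nu^*$. The right-hand side tends to $\mathcal E(\nu^*)$. Truncating the logarithm from below shows that the upper limit of the left-hand side is at most $\mathcal E(\nu)$. So $\nu$ has finite energy, and
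$$
0\le\mathcal E(\nu)-\mathcal E(\nu^*)=\iint\log|t-t'|\,d(\nu-\nu^*)\,d(\nu-\nu^*).
$$
For distinct compactly supported probability measures of finite energy, the last integral is strictly negative [14, Lemma I.1.8]. Therefore $\nu=\nu^*$.

*Step 3: Counting.* Put $\delta:=b^{-1/4}$. Every weak limit satisfies the bound (3.8), so at least $\big(\frac{1-q}{1+q}\delta-o(1)\big)N$ of the points $x_0,\dots,x_{N-1}$ lie in $[0,\delta)$. By Remark 2.2(a) and the law of large numbers, the first $L_N$ batches almost surely contain at most
$$
L_N\big(1+C(q)b\delta^4+o(1)\big)=L_N\big(1+C(q)+o(1)\big)
$$
such points, including the maximizers. Comparing the two counts proves the claim. ∎

### 3.5. Batches that are accepted in full

The loss in Corollary 3.5 comes from the combination of random sampling and the bulk criterion. If the criterion is dropped, the snapshots in the continuous case are almost surely linearly independent by (2.4), and $L_N=\lceil N/b\rceil$. The same count can be reached with a positive bulk parameter if the batch anticipates the new zeros of the residual.

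**Proposition 3.9.** *Let $\dim\operatorname{span}\mathcal F=\infty$ and $\chi:=\mu_+/\mu_-$. In line 1 of Algorithm 1, choose instead*
$$
\xi_{\ell,k}\in\operatorname*{arg\,max}_{\mu\in\Xi}\ r_n(\mu)\prod_{i<k}|t(\mu)-t(\xi_{\ell,i})|,\qquad k=0,\dots,b-1.
$$
*If $\lambda_n\equiv\lambda\le\kappa^2(2\chi)^{-b}$, then $L_N=\lceil N/b\rceil$.*

*Proof.* We use the Lebesgue constant argument from empirical interpolation [1]. The set $t(\Xi)$ is infinite, so the above maxima are positive by (2.4). Normalize $r_n\prod_{i<k}(t-t(\xi_{\ell,i}))$ to a function $f_k$ with $f_k(\xi_{\ell,k})=1$. Then $|f_k|\le1$ on $\Xi$, and $f_k(\xi_{\ell,i})=0$ for $i<k$.

Let $\Pi$ be a polynomial of degree less than $b$, and write $r_n\Pi(t)=\sum_k\gamma_kf_k$. If $A$ is the maximum of $r_n|\Pi|$ on the batch, then $|\gamma_k|\le A+\sum_{i<k}|\gamma_i|$. Hence $\max_\Xi r_n|\Pi|\le2^bA$.

Now suppose that $k<b$ batch elements have been accepted, and let $\Pi$ be the monic polynomial of degree $k$ vanishing at their $t$-values. By (2.2) and (2.4)–(2.6), $r_{n+k}$ equals $r_n|\Pi|$ times a positive function whose supremum and infimum differ by a factor of at most $\kappa^{-2}\chi^k$. Some batch element therefore satisfies
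$$
r_{n+k}\ge\kappa^2\chi^{-k}2^{-b}\max_\Xi r_{n+k}\ge\lambda\max_\Xi r_{n+k}.
$$
Thus the iteration continues until all $b$ elements are accepted. ∎

### 3.6. Discussion

For random batches with a fixed positive bulk parameter, the bound $L_N\le N$ cannot be improved by any constant factor in the continuous case. This holds for each individual two-material problem, and it persists up to batch sizes $N^{1-\varepsilon}$.

The statement is asymptotic. Our constant $C_\varepsilon$ is of size $\exp(O(\varepsilon^{-2}))$, so Theorem 3.4 gives no information at the basis sizes tested in [12] and does not conflict with the speed-ups measured there. The proof uses the scalar formula (2.4) and the randomness of the batch. It does not cover the POD version, the selection of the $b$ largest estimator values, or the test problems of [12] with four and six independent conductivities. We do not claim that the exponent $1/4$ in Theorem 3.8 is sharp.

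## Appendix A. Random Leja points

Let $z_0\in[-1,1]$ and $\Pi_n(z):=\prod_{i<n}(z-z_i)$. Following [3, 11], call $(z_n)$ *pseudo Leja of order $\varrho\ge0$* if, for some $c>0$,
$$
|\Pi_n(z_n)|\ge c\,n^{-\varrho}\max_{[-1,1]}|\Pi_n|\qquad\text{for all }n\ge1.\tag{A.1}
$$
Pouchol [11, Theorem 4.1] chooses $z_n$ as the maximizer of $|\Pi_n|$ among about $n^\beta$ fresh uniform samples. He proves that the sequence is almost surely pseudo Leja of order $0$ if $\beta$ is large enough. Theorem 3.3 gives a converse, and it identifies the critical exponent for arcsine sampling.

**Corollary A.1.** *For $n\ge1$, let $z_n$ maximize $|\Pi_n|$ among $b_n=\lceil n^\beta\rceil$ fresh independent samples from a density bounded by $D/(\pi\sqrt{1-z^2})$.*

*(i) If $0\le\beta<1$, there is $\varrho=\varrho(\beta)>0$ such that, almost surely, $(z_n)$ is not pseudo Leja of order $\varrho$, and hence not of order $0$.*

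*(ii) If $\beta>1$ and the samples have the arcsine distribution, then $(z_n)$ is almost surely pseudo Leja of order $0$.*

*Proof.* (i) By (2.7), the functions $\phi_n(x):=|\Pi_n(\cos\pi x)|$ satisfy (P1) with $B=1$. Fix $c\in(0,1]$. If (A.1) holds, then (P2) holds for $n<N$ with $Y=[0,1]$ and $\tilde\lambda=cN^{-\varrho}$. There are at most $b_N^{N-1}$ records of the chosen samples. The argument for (3.5) therefore bounds the probability of (A.1) by
$$
G^N(Db_N/N)^{N-1}.
$$
Take $\varepsilon=(1-\beta)/3$ and $\varrho=\varepsilon/C_\varepsilon$. Then $G=O(N^{2\varepsilon})$ and $b_N/N=O(N^{-3\varepsilon})$, so the bound tends to zero. A union over rational $c$ finishes the proof.

(ii) By Bernstein's inequality for trigonometric polynomials, $\phi_n\ge\frac12\max\phi_n$ on an interval of length at least $1/(2\pi n)$. The samples are uniform in $x$, so they all miss this interval with probability at most $\exp(-b_n/(2\pi n))$. These probabilities are summable. By the Borel–Cantelli lemma, (A.1) holds with $\varrho=0$ and $c=1/2$ for all large $n$. The points are almost surely distinct, so a smaller $c$ covers the remaining indices. ∎
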